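\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\la}{\lambda}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
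\numberwithin{equation}{section}

\title{Nearly sharp bounds for deterministic estimation\\ of smooth Gaussian rare events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the cost of computing a high-dimensional Gaussian rare-event probability $p$ with a guarantee that cannot fail. The events have one nondegenerate instanton, a locally $C^4$ boundary and uniformly bounded geometry, and the dimension $d$ is at most a small multiple of the rarity parameter $\la$. When $d^2\lesssim\la$, the GeoIS sampler of Wang, Katsevich and Tong estimates $p$ at the Monte Carlo rate with high probability. We show that its randomness cannot be removed. For every event in the class, any $N\le e^{cd}$ local evaluations are consistent with a second event, of comparable regularity, whose log-probability differs by $cd^2/(\la\log N)$. If $N$ is polynomial in $d$, the difference is of order $d^2/\la$, as large as the error of the second-order reliability method. Conversely, for each $m\le d$, a deterministic nested cubature computes $\log p$ to within $\mathcal O(d^2/(\la m))$ from the instanton, its curvature and $\mathcal O(d(4d/m)^m\log^2\la)$ membership tests. For $\la\le e^d$, the logarithm of the deterministic cost of accuracy $\delta$ is therefore $d^2/(\la\delta)$ up to one logarithmic factor, whenever this ratio lies between a large constant and a small multiple of $d$. Both bounds extend to $C^k$ boundaries for every $k\ge3$. As $d\to\infty$ in the same range of $\la$, polynomial cost is possible exactly when $d^{k/2}/(\la^{k/2-1}\delta)$ stays bounded.
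\end{abstract}

\section{Introduction}
Failure probabilities are often computed in order to certify that a system is safe, so it matters whether the computation itself can fail. We study this question for $p=\pi_0(D_0)$, where $\pi_0=\mathcal N(0_{d+1},\la_0^{-1}I_{d+1})$, the dimension is large, and each evaluation of the event $D_0$ is expensive. We suppose that $D_0$ has a unique point $u^*$ nearest to the origin, the \emph{instanton}, and we measure rarity by $\la=\la_0\|u^*\|^2$.

The classical deterministic answer is the second-order reliability method (SORM)~\cite{breitung},
\[
p_{\mathrm{SORM}}=\frac{e^{-\la/2}}{\sqrt{2\pi\la\det H}},
\]
where $H$ records the curvature of the boundary at $u^*$. For boundaries with four bounded derivatives and $d^2\ll\la$, Katsevich and Katsevich~\cite{kk1} bound its relative error by a multiple of $d^2/\la$ and show that this order is attained.

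Wang, Katsevich and Tong~\cite{geois} take up the pre-asymptotic regime, in which $d^2/\la$ is bounded but not small. Their importance sampler GeoIS uses the same geometric information as SORM, followed by $N$ membership tests at random points. Outside an event of probability $Ne^{-c\la}$, its relative mean-squared error in this regime is $\mathcal O(1/N+e^{-c\la})$.

\paragraph{Can the guarantee be made certain?}
Passing from SORM to GeoIS changes two things: the event is evaluated away from the instanton, and the evaluations are random. The lower bound in~\cite{kk1} concerns one formula, so it does not say which change is needed. One could hope to replace the GeoIS samples by quasi-Monte Carlo points, a sparse grid or an adaptively trained surrogate. One could also hope to keep the random samples and extract from them an error bar that is always valid. We determine, up to a logarithm, what any such improvement can achieve.

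\paragraph{Prior work in our setting.}
The known deterministic guarantees near an instanton come from asymptotic expansions. The expansion in~\cite{kk1} proceeds in powers of $d^2/\la$. For Laplace integrals with an interior minimum and $2L+2$ bounded derivatives, the same authors~\cite{kk2} expand the logarithm with remainder of order $d^{L+1}/\la^L$. In both works, a smaller error requires a smoother problem. Barvinok~\cite{barvinok} approximates another class of Gaussian integrals deterministically, by expanding the logarithm in a zero-free disc. On the sampling side, Li, Reimann, Schorlepp and Stadler~\cite{li} analyze essentially the GeoIS proposal in fixed dimension.

Separations between deterministic and randomized algorithms are classical for volumes of convex bodies~\cite{elekes,bf,dfk,dv}. Those lower bounds use bodies with unrestricted curvature. The closest work to our lower bound is that of Hinrichs, Novak, Ullrich and Wo\'zniakowski~\cite{hnuw}. They prove the curse of dimensionality for integrals of smooth functions over domains of volume one, provided the derivative bounds are large enough. Their results concern absolute error for a linear functional. To our knowledge, the deterministic cost of relative accuracy near a nondegenerate instanton has not been determined before.

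\paragraph{Our method and theoretical guarantees.}
Consider events with uniformly bounded geometry and a locally $C^k$ boundary, $k\ge3$, as in Definition~\ref{def:class}. Assume $d\le c\la$ and put
\begin{equation}\label{eq:Delta}
\Delta=\frac{d^{k/2}}{\la^{k/2-1}}.
\end{equation}
The case $k=4$, with $\Delta=d^2/\la$, is the dilation regime of~\cite[Section~3]{geois}.

Theorem~\ref{thm:lower} shows that $N\le e^{cd}$ local evaluations leave $\log p$ undetermined by
\[
c\,\Delta\,\max\Big\{(\log N)^{1-k/2},\ \Big(1+\frac{\log N}{\log d}\Big)^{-k/2}\Big\}.
\]
This holds around every event in the class, once the derivative bound is relaxed by one, and evaluations may include derivatives of all orders. Theorem~\ref{thm:upper} gives, for each $m\le d$, a deterministic algorithm with error $\mathcal O(\Delta m^{1-k/2})$ that uses $\mathcal O(d(3d/m)^{km}\log^2\la)$ membership tests.

Let $N(\delta)$ be the least number of tests with which a deterministic algorithm can compute $\log p$ to within $\delta$. Put $s=(\Delta/\delta)^{2/(k-2)}$. For $Cd\le\la\le e^d$ and $C\le s\le cd$, the two theorems give
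\begin{equation}\label{eq:intro}
\max\{s,\ s^{1-2/k}\log d\}\ \lesssim\ \log N(\delta)\ \lesssim\ s\log(ed/s).
\end{equation}
The two sides have the same order when $s$ is bounded and when $s\asymp d$. In between they differ by a factor of at most $\log(ed/s)$, which we have not removed.

\subsection{Theoretical significance}
For $C^4$ boundaries, the line between the asymptotic and pre-asymptotic regimes turns out to be a property of the problem. Deterministic methods of polynomial cost have vanishing worst-case error only when $d^2/\la\to0$, and then SORM is already accurate. When $d^2\asymp\la$, the cost $\mathcal O(\delta^{-2})$ of GeoIS becomes at least $e^{c/\delta}$ without randomness, for $C/d\le\delta\le c$. The same cost applies to randomized methods whose error bars are never wrong.

In the other direction, the upper bound shows that the remainder of an expansion is not the limit of deterministic accuracy. With no additional smoothness, the error $\Delta$ can be divided by any constant at polynomial cost, and by any $m^{k/2-1}$ with $m=o(d)$ at subexponential cost.

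\paragraph{The challenge of relative error.}
After the normal direction is integrated out, $p$ is essentially a known multiple of $\E e^{-F(Z)}$, with $Z$ standard Gaussian. The exponent $F$ is very smooth on the scale $\sqrt d$. The integrand $e^{-F}$ need not be, and for $d^2\gg\la$ its mass may lie where $Z$ is unlikely to go. Cubature error bounds for the integrand therefore do not give what we need.

\paragraph{Our analysis.}
We apply cubature only to the exponent, inside a variational formula. The coordinates are split into $m$ blocks, and each block is integrated out by optimizing over a transport map. Integrating out a block preserves the derivative bounds, so the errors add. The nested optimizations form one well-conditioned convex problem on a tree. The ingredients have precedents in Lindeberg's replacement argument, cubature trees~\cite{lv}, variational representations by adapted controls~\cite{bd}, displacement convexity~\cite{mccann}, Gaussian variational inference~\cite{kr} and the polynomial changes of variables in~\cite{kk2}.

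For the lower bound we lift the boundary by a function that vanishes near all evaluation points. Our first construction smooths the squared distance to their convex hull, as in~\cite{hnuw}. We choose the smoothing radius from the Gaussian width of the points, a device familiar from randomized smoothing~\cite{dbw}. This loses a power of $\log d$ when $N$ is polynomial. Our second construction avoids that loss. It uses the kriging variance, or squared power function~\cite{wendland}, of a Gaussian kernel.

\subsection*{Organization}
Section~\ref{sec:main} gives the setting, the algorithm and the main results, and Section~\ref{sec:regimes} interprets them. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds. Section~\ref{sec:conclusion} lists what remains open. The appendices prove three analytic lemmas.

\subsection*{Notation}
Positive constants $c,C,C_1,\dots$, and those implicit in $\mathcal O$, $\lesssim$ and $\asymp$, depend only on the parameters $k,\tau,r$ of Definition~\ref{def:class}. The letter $Z$ denotes a standard Gaussian vector of the appropriate dimension, and $\bar\Phi$ is the standard normal tail function. We write
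\[
\cF(G)=-\log\E e^{-G(Z)},\qquad \|\nabla^jG(x)\|=\sup_{\|v\|=1}\|\partial_v^jG(x)\|.
\]
By Banach's theorem~\cite{banach}, this norm also bounds mixed derivatives in unit directions. We fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$. The $j$th derivative of $x\mapsto\chi(\|x\|^2/\rho^2)$ has norm at most $C_j\rho^{-j}$ in every dimension.

We use two consequences of the Bakry--\'Emery criterion~\cite[Chapter~5]{bgl}. If $\mu\propto e^{-V}$ with $\nabla^2V\succeq\alpha I$, and $f$ is $1$-Lipschitz, then
\begin{equation}\label{eq:BE}
\KL(\nu\|\mu)\le\frac1{2\alpha}\E_\nu\Big\|\nabla\log\frac{d\nu}{d\mu}\Big\|^2,
\qquad \mu(f-\E_\mu f\ge t)\le e^{-\alpha t^2/2}\quad(t\ge0).
\end{equation}

\section{Main results}\label{sec:main}
Section~\ref{sec:setup} defines the events and the queries. Section~\ref{sec:algo} presents the algorithm, and Section~\ref{sec:statements} states the bounds.

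\subsection{Set-up}\label{sec:setup}
We use the normalized coordinates of~\cite[Section~2.1]{geois}. A rotation, a dilation and a shift move the instanton to the origin and give
\[
p=\pi(D),\qquad \pi=\mathcal N\big((0_d,-1),\la^{-1}I_{d+1}\big).
\]
Points are written as $(x,t)\in\R^d\times\R$.

\begin{definition}[Regular events]\label{def:class}
Fix an integer $k\ge3$, and let $\tau\ge1$ and $0<r\le1$. The class $\cD_k(\tau,r)$ consists of the Borel sets $D\subset\R^{d+1}$ for which there is a function $\phi$, of class $C^k$ near $\{\|x\|\le r\}$, with the following properties.
\begin{enumerate}
\item[(A1)] $\phi(0)=0$, $\nabla\phi(0)=0$, $H:=I_d+\nabla^2\phi(0)\succeq\tau^{-1}I_d$, and $\|\nabla^j\phi(x)\|\le\tau$ for $2\le j\le k$ and $\|x\|\le r$.
\item[(A2)] If $\|x\|\le r$, then $(x,t)\notin D$ for $t<\phi(x)$, and $(x,t)\in D$ for $\phi(x)\le t\le\phi(x)+r$.
\item[(A3)] Every $(x,t)\in D$ satisfies $\|x\|^2+(1+t)^2\ge1+\tau^{-1}\min(\|x\|,r)^2$.
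\end{enumerate}
\end{definition}

The classes increase with $\tau$. For $k=4$ they describe the dilation regime of~\cite{geois}, up to the values of the constants. Condition (A2) combines its strip and one-sidedness conditions. Its local cap condition gives $\|x\|^2+(1+t)^2\ge1+x^\top Hx/3$ near the instanton, and together with its no-return condition this yields (A3). Conversely, (A1) and (A3) imply those two conditions on a smaller neighborhood.

An algorithm knows $d,\la,k,\tau,r$. Like SORM and GeoIS, it also knows the instanton and $H$. It chooses queries adaptively, and its cost is their number. Our algorithm uses only \emph{membership tests} $\one\{(x,t)\in D\}$. Our lower bound allows any \emph{local query} at $x$, meaning one whose answer is determined by $D\cap(O\times\R)$ for every neighborhood $O$ of $x$. Examples are a membership test, the exact height of the boundary above $x$, and all its derivatives there.

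\subsection{Gaussian reduction and nested cubature algorithm}\label{sec:algo}
We first integrate out $t$. Define
\[
q(s)=-\frac1\la\log\frac{\bar\Phi(\sqrt\la(1+s))}{\bar\Phi(\sqrt\la)},\qquad
A=I_d+q'(0)\nabla^2\phi(0),\qquad p_0=\frac{\bar\Phi(\sqrt\la)}{\sqrt{\det A}}.
\]
These quantities are known to the algorithm. For a small constant $\rho$, set
\begin{equation}\label{eq:F}
F(z)=\chi\Big(\frac{\|z\|^2}{\rho^2\la}\Big)\Big[\frac\la2\|x\|^2+\la q(\phi(x))-\frac12\|z\|^2\Big],\qquad x=(\la A)^{-1/2}z,
\end{equation}
with $F=0$ wherever the cutoff vanishes.

\begin{lemma}[Reduction]\label{lem:reduce}
There are $\rho,c,C>0$ such that the following hold if $d\le c\la$ and $D\in\cD_k(\tau,r)$.
\begin{enumerate}
\item[(a)] $A\asymp I_d$ and $q'\ge1/2$ on $[-1/2,1/2]$. If $\|A^{1/2}x\|\le\rho$, then $\|x\|\le r$ and $|\phi(x)|\le r/4$.
\item[(b)] $F\in C^k_c(\R^d)$, $F(0)=0$, $\nabla F(0)=0$, and
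\begin{equation}\label{eq:Fbounds}
\|\nabla^2F\|\le\tfrac1{100},\qquad\|\nabla^jF\|\le C\la^{1-j/2}\quad(1\le j\le k).
\end{equation}
\item[(c)] $|\log\pi(D)-\log p_0+\cF(F)|\le Ce^{-c\la}$.
\item[(d)] For $0<\zeta\le1$, a value of $F$ can be found to within $\zeta$ from $C\log(\la/\zeta)$ membership tests.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:reduce}. To approximate $\cF(F)$ we need a cubature rule and a family of maps in each block dimension $b$.

\paragraph{The rule.}
Let $\xi\in\R^b$ be a finitely supported random vector whose moments of degree less than $k$ equal those of $Z$, and which satisfies $\E\|\xi\|^{k+1}\le Cb^{(k+1)/2}$. For $k\le4$, take $\xi$ uniform on the $2b$ points $\pm\sqrt b\,e_i$. For $k\ge5$, use the Richter--Tchakaloff theorem~\cite{bt}: the integrals of any $n$ integrable functions are reproduced by a positive measure with at most $n$ atoms. Applied to $\|z\|^{k+1}$ and the monomials of degree less than $k$, it gives a rule with at most $(b+1)^k$ atoms. Expectations over $\xi$ are finite sums and are evaluated exactly.

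\paragraph{The maps.}
For $k\le4$, let $\cM_b$ be the set of maps $T(z)=a+Sz$ with $S$ symmetric and $\frac12I\preceq S\preceq2I$. For $k\ge5$, let $\cM_b$ be the set of $C^k$ maps $T:\R^b\to\R^b$ with symmetric Jacobian such that
\begin{equation}\label{eq:maps}
\tfrac12I\preceq\nabla T\preceq2I,\qquad\|T(0)\|\le C_2\sqrt\la,\qquad\|\nabla^jT\|\le C_2\la^{(1-j)/2}\quad(2\le j\le k).
\end{equation}
The constant $C_2$ is fixed in Lemma~\ref{lem:transport}. In both cases $\cM_b$ is a convex set of diffeomorphisms, and
\[
\cE(T)=-\E\log\det\nabla T(Z)-b/2
\]
is a convex function on it with $|\cE|\le2b$.

\paragraph{The tree.}
Split the coordinates into $m$ nonempty blocks of sizes $b_1,\dots,b_m\le\lceil d/m\rceil$, and take independent rules $\xi_1,\dots,\xi_m$. A \emph{strategy} assigns a map $T_i\in\cM_{b_i}$ to each $i$ and each value of $\xi_{<i}=(\xi_1,\dots,\xi_{i-1})$. It produces
\[
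X=(T_1(\xi_1),\dots,T_m(\xi_m)).
\]
We view $X$ as an element of the finite-dimensional Hilbert space $\mathbb H$ of $\R^d$-valued functions of $(\xi_1,\dots,\xi_m)$, with $\|X\|_{\mathbb H}^2=\E\|X\|^2$.

Let $\Psi_0(X)$ be the infimum of $\E\sum_i\cE(T_i)$ over the strategies that produce $X$, and $+\infty$ if there are none. Strategies form a convex set and $X$ depends linearly on them, so $\Psi_0$ is convex. It is bounded below, so its lower semicontinuous envelope $\Psi$ is a closed proper convex function. It does not depend on the event. We minimize
\begin{equation}\label{eq:J}
J(X)=\E F(X)+\tfrac12\|X\|_{\mathbb H}^2+\Psi(X)
\end{equation}
using the proximal map $\prox(Y)=\arg\min_X\{\frac12\|X-Y\|_{\mathbb H}^2+\Psi(X)\}$, which requires no queries.

\begin{algo}[Nested cubature with $m$ blocks]\label{alg}
Set $\zeta=\la^{-k}$ and $X^0=\prox(0)$.
\begin{enumerate}
\item For $n=0,1,\dots,\lceil C\log\la\rceil$, use finite differences to compute $\Gamma^n\in\mathbb H$ that is within $\zeta$ of $\nabla F(X^n)$ at every value of $(\xi_1,\dots,\xi_m)$. Set $X^{n+1}=\prox(-\Gamma^n)$.
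\item Compute a number $\hat J$ within $\zeta$ of the value of $J$ at the last iterate. Return $\hat p=p_0e^{-\hat J}$.
\end{enumerate}
\end{algo}

For $k\le4$ the proximal step is explicit, because it separates over the nodes of the tree. Write $\Gamma_i$ for the $i$th block of $\Gamma^n$. The new map $a+Sz$ at the node $\xi_{<i}$ is obtained by solving
\[
a=-\E[\Gamma_i\mid\xi_{<i}],\qquad S-S^{-1}=-\tfrac12\E[\Gamma_i\xi_i^\top+\xi_i\Gamma_i^\top\mid\xi_{<i}],\qquad S\succ0,
\]
and clipping the eigenvalues of $S$ to $[1/2,2]$. For $k\ge5$ we bound only the number of queries and make no claim about arithmetic cost.

\subsection{Lower bound and error guarantee}\label{sec:statements}
Recall $\Delta$ from~\eqref{eq:Delta}, and define
\[
\ell_N=1+\frac{\log N}{\log d},\qquad L_N=\min\big\{(\log N)^{k/2-1},\ \ell_N^{k/2}\big\}.
\]

\begin{theorem}[Lower bound at every event]\label{thm:lower}
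There is $c>0$ with the following property. Suppose $d\le c\la$ and $2\le N\le e^{cd}$. For every $D\in\cD_k(\tau,r)$ and all $x_1,\dots,x_N\in\R^d$, there is a function $g\in C_c^\infty(\R^d)$ with $g\ge0$ and $\|\nabla^jg\|\le1/2$ for $j\le k$, which vanishes on a neighborhood of $\{0,x_1,\dots,x_N\}$, such that
\[
\tilde D=\{(x,t+g(x)):(x,t)\in D\}
\]
belongs to $\cD_k(\tau+1,r)$ and
\[
\log\pi(D)-\log\pi(\tilde D)\ge c\,\Delta/L_N.
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
There are $c,C>0$ with the following property. Suppose $d\le c\la$, and let $1\le m\le d$ be an integer. For every $D\in\cD_k(\tau,r)$, Algorithm~\ref{alg} satisfies
\[
|\log\hat p-\log\pi(D)|\le C\,\Delta\,m^{1-k/2}
\]
and uses at most $Cd(3d/m)^{km}\log^2\la$ membership tests. For $k\le4$ it uses at most $Cd(4d/m)^m\log^2\la$.
\end{theorem}

The theorems are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Let $N(\delta)$ be the least worst-case number of membership tests of a deterministic algorithm that achieves $|\log\hat p-\log\pi(D)|\le\delta$ on all of $\cD_k(\tau,r)$.

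\begin{corollary}[Deterministic complexity]\label{cor:complexity}
Let $\tau\ge2$. There are $c,C>0$ such that, if $Cd\le\la\le e^d$ and $s=(\Delta/\delta)^{2/(k-2)}$ lies in $[C,cd]$, then
\[
c\max\{s,\ s^{1-2/k}\log d\}\le\log N(\delta)\le Cs\log(ed/s).
\]
The lower bound remains true if arbitrary local queries are allowed and the event is known to be convex. Along any sequence with $d\to\infty$ and $Cd\le\la\le e^d$, the cost $N(\delta)$ is bounded by a polynomial in $d$ if and only if $\Delta/\delta$ is bounded.
\end{corollary}
\begin{proof}
Run an algorithm with error $\delta$ and at most $N$ queries on $D=\{t\ge\|x\|^2/2\}\in\cD_k(1,r)$. If $N>e^{cd}$ the lower bound is immediate. Otherwise apply Theorem~\ref{thm:lower} to the query points, with $N'=\max(N,2)$. The event $\tilde D$ is convex and lies in $\cD_k(2,r)$. It has the same instanton, the same $H$ and the same answers as $D$, so it leads to the same output. Hence $2\delta\ge c\Delta/L_{N'}$. This gives $\log N'\gtrsim s$ and $\ell_{N'}\gtrsim s^{1-2/k}$, and the lower bound follows for $s\ge C$.

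For the upper bound, apply Theorem~\ref{thm:upper} with $m$ a large constant multiple of $s$. Then use $\log\log\la\le\log d\le s\log(ed/s)$. The last assertion follows from the two bounds and the monotonicity of $N(\delta)$.
\end{proof}

\begin{corollary}[Error bars that never fail]\label{cor:certify}
Let $d,\la,N$ be as in Theorem~\ref{thm:lower}. Suppose a randomized algorithm makes at most $N$ local queries and, on each event in $\cD_k(\tau+1,r)$, almost surely returns an interval containing its log-probability. Then on every $D\in\cD_k(\tau,r)$ the interval almost surely has length at least $c\Delta/L_N$.
\end{corollary}
\begin{proof}
For each tuple in $(\R^d)^N$, Theorem~\ref{thm:lower} gives an event $\tilde D$ and an open set $O$ such that the tuple lies in $O^N$ and $g=0$ on $O$. Countably many of the sets $O^N$ cover $(\R^d)^N$. For almost every random seed, the algorithm is correct on $D$ and on all the corresponding events $\tilde D$. Its run on $D$ coincides with its run on one of them, so the interval contains both log-probabilities.
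\end{proof}

\begin{remark}[Response functions]
If $D=\{R\ge0\}$, then $\tilde D=\{\tilde R\ge0\}$ with $\tilde R(x,t)=R(x,t-g(x))$. The two response functions agree near every query point. Their values, adjoint gradients and Hessians therefore do not distinguish the events either.
\end{remark}

\section{Interpreting the bounds in three regimes}\label{sec:regimes}
We take $k=4$, $\tau\ge2$, $d\to\infty$ and $\la\le e^d$, and follow the three regimes distinguished in~\cite[Section~3]{geois}. Here $s=d^2/(\la\delta)$.

\paragraph{Asymptotic regime.}
Let $d^2/\la\to0$. For fixed $a>0$, every deterministic method with $d^a$ queries has worst-case error at least $c(1+a)^{-2}d^2/\la$. Thus SORM already has the best order of accuracy available at polynomial deterministic cost.

\paragraph{Pre-asymptotic regime.}
Let $\la=d^2$. For $C/d\le\delta\le c$, Corollary~\ref{cor:complexity} gives
\[
\max\big\{e^{c/\delta},\ d^{\,c/\sqrt\delta}\big\}\le N(\delta)\le(ed\delta)^{C/\delta}.
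\]
Each fixed tolerance can be reached at polynomial cost, but the degree must grow as the tolerance shrinks. By~\cite{geois} and Markov's inequality, GeoIS reaches the same tolerance with probability $0.9$ from $\mathcal O(\delta^{-2})$ tests. At $\delta=C/d$ it needs $\mathcal O(d^2)$ tests, while every deterministic method needs $e^{cd}$.

\paragraph{Beyond the pre-asymptotic regime.}
Let $d=\la^\alpha$ with $1/2<\alpha<1$, and fix $\delta$. Then
\[
N(\delta)=\exp\big(\la^{2\alpha-1+o(1)}\big).
\]
The sample size guaranteed for GeoIS in this regime is $\exp(Cd^2/\la)$. Algorithm~\ref{alg} matches that guarantee without randomness, up to a logarithm in the exponent.

\paragraph{Smoother boundaries.}
For any $k\ge4$ and fixed $\delta$, polynomial cost is possible exactly when $d=\mathcal O(\la^{1-2/k})$. For $d=\la^\alpha$ with $1-2/k<\alpha<1$, we have $\log N(\delta)=\la^{\alpha k/(k-2)-1+o(1)}$. When $k=2L+2$, the scale $\Delta=d^{L+1}/\la^L$ is that of the remainder in~\cite{kk2}.

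\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
The theorem follows from a lemma on functions that vanish near a finite set. We state it in Section~\ref{sec:fool-setup}, prove it by two constructions, and then lift the boundary.

\subsection{Set-up}\label{sec:fool-setup}
Call a random vector $W\in\R^d$ \emph{regular} if its density is proportional to $e^{-dV}$, where $V\in C^2$, $\nabla V(0)=0$ and $\frac12I\preceq\nabla^2V\preceq2I$.

\begin{lemma}[Fooling function]\label{lem:fool}
Let $2\le N\le e^{cd}$, and let $\cX\subset\R^d$ consist of $0$ and at most $N$ other points. There is a smooth $h:\R^d\to[0,1]$, supported in $\{\|x\|\le3\}$ and vanishing near $\cX$, such that $\|\nabla^jh\|\le CL_N$ for $j\le k$ and
\[
\E h(W)\ge1/2\qquad\text{for every regular }W.
\]
\end{lemma}
It is important that one $h$ works for all regular $W$, since we will use a law that depends on $h$.

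The condition $2\le e^{cd}$ lets us assume that $d$ is large. Let $W$ be regular and put $\bar w=\E W$. Integration by parts gives
\[
1=\E\langle W,\nabla V(W)\rangle\ge\tfrac12\E\|W\|^2,\qquad
1=\E\langle W-\bar w,\nabla V(W)-\nabla V(\bar w)\rangle\le2\E\|W-\bar w\|^2.
\]
In particular $\|\bar w\|\le\sqrt2$. By~\eqref{eq:BE}, both $\|W\|$ and $\|W-\bar w\|$ have variance $\mathcal O(1/d)$. Hence the event
\[
\mathcal A=\{\|W\|\le3/2,\ \|W-\bar w\|^2\ge0.45\}
\]
has probability at least $3/4$.

We will take
\begin{equation}\label{eq:h}
h(x)=\chi(\|x\|^2/9)\,\big(1-\chi(2w(x))\big)
\end{equation}
for a smooth function $w$. The first factor vanishes near any point of norm greater than $3$, so we discard such points from $\cX$. It then suffices to find $w$, depending only on $\cX$ and $N$, such that
\begin{equation}\label{eq:w}
w\le0\ \text{ on }\cX,\qquad\Pp(\mathcal A\cap\{w(W)<1/4\})\le1/4,
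\end{equation}
and to bound the derivatives of $h$. Indeed, $h=0$ on the open set $\{w<1/8\}$, and $h(W)=1$ on $\mathcal A\cap\{w(W)\ge1/4\}$.

\subsection{Smoothed distance to the convex hull}
Let $\mathcal K$ be the convex hull of $\cX$, and set
\[
u(x)=\max_{y\in\mathcal K}\big\{\langle x,y\rangle-\tfrac12\|y\|^2\big\}=\tfrac12\big(\|x\|^2-\dist(x,\mathcal K)^2\big).
\]
This function is convex. Its gradient is the nearest-point projection onto $\mathcal K$, which is $1$-Lipschitz and has norm at most $3$. Define
\[
\sigma^{-1}=60\sqrt{2\log(N+1)},\qquad u_\sigma(x)=\E u(x+\sigma Z),\qquad w(x)=\|x\|^2-2u_\sigma(x).
\]
Jensen's inequality and the bound on the maximum of Gaussian variables give
\[
0\le u_\sigma-u\le\sigma\,\E\max_{y\in\cX}\langle Z,y\rangle\le3\sigma\sqrt{2\log(N+1)}=\tfrac1{20}.
\]
Thus $\dist(\cdot,\mathcal K)^2-0.1\le w\le\dist(\cdot,\mathcal K)^2$, and $w\le0$ on $\cX$. Expanding $\|W-y\|^2$ about $\bar w$ gives
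\[
\dist(W,\mathcal K)^2\ge\|W-\bar w\|^2-2\max_{y\in\cX}\langle W-\bar w,y-\bar w\rangle.
\]
Since $\|y-\bar w\|\le5$, \eqref{eq:BE} shows that the maximum exceeds $1/20$ with probability at most $(N+1)e^{-d/40000}\le1/4$. Otherwise, on $\mathcal A$ we have $w(W)\ge0.45-0.1-0.1=1/4$. This proves~\eqref{eq:w}.

For a unit vector $v$ and $j\ge2$, differentiating the Gaussian density gives
\[
\partial_v^ju_\sigma(x)=\sigma^{2-j}\,\E\big[\partial_v^2u(x+\sigma Z)\,\mathrm{He}_{j-2}(\langle Z,v\rangle)\big],
\]
where $\mathrm{He}_n$ is the Hermite polynomial and $|\partial_v^2u|\le1$ almost everywhere. So $\|\nabla^jw\|\le C\sigma^{-(j-2)_+}$ on $\{\|x\|\le3\}$ for $1\le j\le k$. Each term in $\partial_v^jh$ is a bounded factor times a product of derivatives $\partial_v^{j_i}w$ with $\sum_ij_i\le k$. Since $\sum_i(j_i-2)_+\le k-2$, we obtain
\[
\|\nabla^jh\|\le C\sigma^{2-k}\le C(\log N)^{k/2-1},\qquad j\le k.
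\]

\subsection{Kriging variance}
It remains to treat the case $\ell_N^{k/2}\le(\log N)^{k/2-1}$. As $\log N\le\ell_N\log d$, we then have $\ell_N\le(\log d)^{k/2-1}$. Put $n=\lceil4\ell_N\rceil$ and $\beta=20n$. For large $d$ we have $9n\le\sqrt d$.

Let $x\mapsto K_x$ be a feature map into a Hilbert space with $\langle K_x,K_y\rangle=e^{-\beta\|x-y\|^2/2}$. Let $\Pi$ be the orthogonal projection onto the span of $\{K_y:y\in\cX\}$, and set
\[
w(x)=1-\|\Pi K_x\|^2.
\]
This function vanishes on $\cX$. It is determined by inner products of features, so it does not depend on the choice of feature map. Differentiating the kernel gives $\|\partial_v^jK_x\|^2=(2j-1)!!\,\beta^j$ for unit $v$. Hence $\|\nabla^jw\|\le C\beta^{j/2}$, and~\eqref{eq:h} gives $\|\nabla^jh\|\le C\ell_N^{k/2}$ for $j\le k$.

To check~\eqref{eq:w} for a given $W$, use the feature map
\[
K_x=e^{-\beta\|x-\bar w\|^2/2}\bigoplus_{j\ge0}\frac{\beta^{j/2}}{\sqrt{j!}}(x-\bar w)^{\otimes j}.
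\]
Write $K_x=K_x^-+K_x^+$, where $K_x^-$ collects the degrees $j<n$. The squared norms of the components are the Poisson probabilities with mean $\theta=\beta\|x-\bar w\|^2$. On $\mathcal A$ we have $\theta\ge9n$, so Chebyshev's inequality gives
\begin{equation}\label{eq:low}
\|K_W^-\|^2\le\frac{\theta}{(\theta-n)^2}\le\frac14.
\end{equation}

The high degrees are spread over too many directions for $\Pi$ to capture them. Let $W'$ be an independent copy of $W$, with corresponding event $\mathcal A'$. Let $\vartheta$ be the angle between $W-\bar w$ and $W'-\bar w$. The inner product of the degree-$j$ components of $K_W$ and $K_{W'}$ is $\cos^j\vartheta$ times the product of their norms. By Cauchy--Schwarz, $|\langle K_W^+,K_{W'}^+\rangle|\le|\cos\vartheta|^n$. For any unit $v$, \eqref{eq:BE} gives $\E\langle W-\bar w,v\rangle^{2n}\le2(4n/d)^n$. Conditioning on $W'$, we find that $\Sigma=\E[\one_{\mathcal A}K_W^+\otimes K_W^+]$ satisfies
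\[
\|\Sigma\|_{\mathrm{HS}}^2=\E\big[\one_{\mathcal A}\one_{\mathcal A'}\langle K_W^+,K_{W'}^+\rangle^2\big]
\le2\Big(\frac{9n}{d}\Big)^n\le2d^{-2\ell_N}=\frac2{(dN)^2}.
\]
Since $\Pi$ has rank at most $N+1$,
\[
\E\big[\one_{\mathcal A}\|\Pi K_W^+\|^2\big]=\tr(\Pi\Sigma)\le\sqrt{N+1}\,\|\Sigma\|_{\mathrm{HS}}\le2/d.
\]
By~\eqref{eq:low}, on $\mathcal A$ we have $w(W)\ge1/2-2\|\Pi K_W^+\|^2$. Markov's inequality therefore bounds the probability in~\eqref{eq:w} by $16/d$. This finishes the proof of Lemma~\ref{lem:fool}.

\paragraph{Completing the proof of Theorem~\ref{thm:lower}.}
We use Lemma~\ref{lem:reduce} for the class $\cD_k(\tau+1,r)$. Put $\epsilon=\sqrt{d/\la}$, so that $\Delta=\la\epsilon^k$, and take $c$ small enough that $3\epsilon\le\rho/2$. Apply Lemma~\ref{lem:fool} to $\cX=\{0\}\cup\{A^{1/2}x_i/\epsilon:i\le N\}$, and set
\[
g(x)=c_0\,\epsilon^kL_N^{-1}\,h(A^{1/2}x/\epsilon).
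\]
For a small constant $c_0$, we have $\|\nabla^jg\|\le Cc_0\epsilon^{k-j}\le1/2$ for $j\le k$. The function $g$ vanishes near $0$ and near each $x_i$. So $\tilde D$ satisfies (A1) and (A2) with boundary $\phi+g$, the same $H$, and $\tau+1$ in place of $\tau$. Over the support of $g$, points of $D$ have $t\ge\phi(x)\ge-1/4$. Raising them increases $(1+t)^2$, so (A3) persists.

Let $\tilde F$ be the function~\eqref{eq:F} for $\tilde D$. The two events share $A$ and $p_0$, and the cutoff in~\eqref{eq:F} equals $1$ over the support of $g$. Lemma~\ref{lem:reduce}(a) gives
\[
\tilde F(z)-F(z)\ge\frac\la2\,g\big((\la A)^{-1/2}z\big)=\frac{c_0\Delta}{2L_N}\,h(z/\sqrt d).
\]
Let $\tilde Z$ have density proportional to $e^{-\tilde F(z)-\|z\|^2/2}$. By Lemma~\ref{lem:reduce}(b), $\tilde Z/\sqrt d$ is regular. Jensen's inequality now gives
\[
\cF(\tilde F)-\cF(F)=\log\E e^{(\tilde F-F)(\tilde Z)}\ge\E(\tilde F-F)(\tilde Z)\ge\frac{c_0\Delta}{4L_N}.
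\]
Finally, $L_N\le d^{k/2-1}$, so $\Delta/L_N\ge\la^{1-k/2}$. Since $\la\ge1/c$, the errors $Ce^{-c\la}$ in Lemma~\ref{lem:reduce}(c) are absorbed once the constant in the hypothesis $d\le c\la$ is small enough. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
We bound the error made in one block, add the errors along the tree, and then count the tests.

\subsection{Set-up}
Write $z=(z_1,\dots,z_m)$ in blocks, and integrate out the last $m-i$ of them:
\[
F_i(z_1,\dots,z_i)=-\log\E e^{-F(z_1,\dots,z_i,Z_{i+1},\dots,Z_m)}.
\]
Then $F_m=F$, $F_0=\cF(F)$, and
\begin{equation}\label{eq:recursion}
F_{i-1}(z_{<i})=\cF\big(F_i(z_{<i},\cdot)\big).
\end{equation}
The next lemma shows that the derivative bounds survive, however many coordinates are integrated out.

\begin{lemma}[Stability under integration]\label{lem:stable}
There is a constant $C_1$ such that each $G=F_i$, $1\le i\le m$, satisfies
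\begin{equation}\label{eq:G}
G\in C^k,\qquad\|\nabla^2G\|\le\tfrac1{99},\qquad\|\nabla^jG\|\le C_1\la^{1-j/2}\quad(1\le j\le k).
\end{equation}
\end{lemma}

\begin{lemma}[Approximate transport]\label{lem:transport}
Let $b\le c\la$, and let $G:\R^b\to\R$ satisfy~\eqref{eq:G}. Put $V(z)=G(z)+\|z\|^2/2$ and $\mu\propto e^{-V}$. If the constant $C_2$ in~\eqref{eq:maps} is large enough, then some $T\in\cM_b$ satisfies
\[
\KL\big(\mathrm{Law}(T(Z))\,\|\,\mu\big)\le Cb^{k/2}\la^{1-k/2}.
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:upper}.

\subsection{Error of the nested cubature}
\begin{lemma}[One block]\label{lem:block}
In the setting of Lemma~\ref{lem:transport}, put $\eta_b=Cb^{k/2}\la^{1-k/2}$ with $C$ large enough. Then
\[
\E V(T(\xi))+\cE(T)-\cF(G)
\]
is at least $-\eta_b$ for every $T\in\cM_b$, and at most $\eta_b$ for some $T\in\cM_b$.
\end{lemma}
\begin{proof}
The change of variables formula gives
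\[
\E V(T(Z))+\cE(T)-\cF(G)=\KL\big(\mathrm{Law}(T(Z))\,\|\,\mu\big)\ge0.
\]
In view of Lemma~\ref{lem:transport}, it suffices to show that replacing $Z$ by $\xi$ in the first term costs $\mathcal O(b^{k/2}\la^{1-k/2})$, uniformly in $T$.

For unit $v$, the derivative $\partial_v^k(V\circ T)$ is a sum of boundedly many terms $\nabla^lV[\partial_v^{j_1}T,\dots,\partial_v^{j_l}T]$ with $j_1+\dots+j_l=k$. A term with $l\ge2$ has size at most $C\la^{1-l/2}\la^{(l-k)/2}=C\la^{1-k/2}$. The term with $l=1$ vanishes when $k\le4$, since $T$ is then affine. When $k\ge5$, we have $\|\nabla V(T(z))\|\le C(\sqrt\la+\|z\|)$ by~\eqref{eq:maps} and~\eqref{eq:G}. In all cases,
\[
\|\nabla^k(V\circ T)(z)\|\le C\la^{1-k/2}\big(1+\|z\|/\sqrt\la\big).
\]
The Taylor polynomial of $V\circ T$ at $0$ of degree $k-1$ has the same mean under $\xi$ and $Z$. The remainder is at most $C\la^{1-k/2}(\|z\|^k+\|z\|^{k+1}/\sqrt\la)$ in absolute value. Since $b\le\la$, its mean under either law is $\mathcal O(b^{k/2}\la^{1-k/2})$.
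\end{proof}

Apply Lemma~\ref{lem:block} to $G=F_i(X_{<i},\cdot)$, which is allowed by Lemma~\ref{lem:stable}. By~\eqref{eq:recursion}, every strategy satisfies
\[
\E\big[F_i(X_{\le i})+\tfrac12\|X_i\|^2+\cE(T_i)\ \big|\ \xi_{<i}\big]\ge F_{i-1}(X_{<i})-\eta_{b_i}.
\]
Choosing the maps successively for $i=1,\dots,m$ gives a strategy for which each left side is at most $F_{i-1}(X_{<i})+\eta_{b_i}$. We take expectations and sum over $i$, so that the intermediate $F_i$ cancel. Thus the infimum over strategies of $\E[F(X)+\frac12\|X\|^2+\sum_i\cE(T_i)]$ is within $\sum_i\eta_{b_i}$ of $\cF(F)$.

This infimum equals $\inf J$, because the first two terms of~\eqref{eq:J} are continuous and $\Psi$ is the lower semicontinuous envelope of $\Psi_0$. Since $b_i\le2d/m$, we conclude that
\begin{equation}\label{eq:tree-error}
|\inf J-\cF(F)|\le Cm(d/m)^{k/2}\la^{1-k/2}=C\Delta m^{1-k/2}.
\end{equation}

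\subsection{Convergence and number of tests}
The gradient in $\mathbb H$ of $X\mapsto\E F(X)$ is $\nabla F(X)$, which is $\frac1{100}$-Lipschitz. So $J$ is strongly convex and has a minimizer $X^*$. The optimality condition reads $X^*=\prox(-\nabla F(X^*))$. Proximal maps are $1$-Lipschitz, and therefore
\[
\|X^0-X^*\|_{\mathbb H}\le\sup\|\nabla F\|\le C\sqrt\la,\qquad
\|X^{n+1}-X^*\|_{\mathbb H}\le\tfrac1{100}\|X^n-X^*\|_{\mathbb H}+\zeta.
\]
For $n\ge C\log\la$, both $X^n$ and $X^{n+1}$ are within $2\zeta$ of $X^*$. The iterate $X^{n+1}$ minimizes $\langle\Gamma^n,X\rangle_{\mathbb H}+\frac12\|X\|^2_{\mathbb H}+\Psi(X)$. Comparing it with $X^*$ gives
\[
0\le J(X^{n+1})-J(X^*)\le\E F(X^{n+1})-\E F(X^*)-\langle\Gamma^n,X^{n+1}-X^*\rangle_{\mathbb H}\le3\zeta^2.
\]
Together with~\eqref{eq:tree-error} and Lemma~\ref{lem:reduce}(c), this yields
\[
|\log\hat p-\log\pi(D)|\le C\Delta m^{1-k/2}+4\zeta+Ce^{-c\la}.
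\]
The first term is at least $C\la^{1-k/2}$, so it absorbs the other two.

To obtain one gradient, use forward differences with step $\zeta/\sqrt d$ and values of $F$ accurate to $\zeta^2/(4d)$. By~\eqref{eq:Fbounds}, the error in each coordinate is at most $\zeta/\sqrt d$. By Lemma~\ref{lem:reduce}(d), this takes $\mathcal O(d\log\la)$ tests. There are $\mathcal O(\log\la)$ iterations, and each needs one gradient for each value of $(\xi_1,\dots,\xi_m)$. The number of values is at most $\prod_i(b_i+1)^k\le(3d/m)^{km}$. For $k\le4$ it is $\prod_i2b_i\le(4d/m)^m$. \qed

\section{Conclusion and discussions}\label{sec:conclusion}
For $C^4$ events with bounded geometry and $d^2\asymp\la$, GeoIS owes its rate to the fact that it is allowed to fail. A guarantee that never fails costs exponentially in $1/\delta$, down to $\delta\asymp1/d$, and nested cubature nearly attains this cost.

Two questions remain. The first is the logarithmic gap in~\eqref{eq:intro}. We expect the upper bound to be the correct one. Proving this would require a fooling function that combines the exponent $k/2-1$ of our first construction with the dependence on $\log N/\log d$ of our second. The second question is whether structure, such as a low intrinsic dimension, makes certification cheap in applications. Corollary~\ref{cor:certify} shows that such structure has to be assumed in advance, since a moderate number of local evaluations cannot certify it.

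\appendix
\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}
A change of variables gives
\[
\bar\Phi(\sqrt\la(1+s))=\frac{e^{-\la(1+s)^2/2}}{\sqrt{2\pi\la}}\Lambda(s),\qquad
\Lambda(s)=\int_0^\infty e^{-(1+s)y-y^2/(2\la)}\,dy.
\]
Thus $q(s)=s+s^2/2-\la^{-1}\log(\Lambda(s)/\Lambda(0))$. For $|s|\le1/2$ and $\la\ge1$, the function $\Lambda$ is decreasing, bounded below, and has bounded derivatives up to order $k$. So $q$ has bounded derivatives up to order $k$ there, $q'(s)\ge1+s$, and $q'(0)=1+\mathcal O(1/\la)$. Hence $\|A-H\|\le C/\la$, and $A\asymp I_d$ for large $\la$. Since $|\phi(x)|\le\tau\|x\|^2/2$, part (a) holds for all small $\rho$.

\paragraph{Derivative bounds.}
Put $x=A^{-1/2}y$ and $R(y)=\frac12\|x\|^2+q(\phi(x))-\frac12\|y\|^2$. By the choice of $A$, the function $R$ and its first two derivatives vanish at $0$. The chain rule and Taylor's theorem give $\|\nabla^jR(y)\|\le C\|y\|^{(3-j)_+}$ for $j\le k$ on a ball of constant radius. Therefore $f(y)=\chi(\|y\|^2/\rho^2)R(y)$ satisfies $\|\nabla^jf\|\le C\rho^{3-j}$, with $C$ independent of $\rho$. Fix $\rho$ so small that $\|\nabla^2f\|\le1/100$. Since $F(z)=\la f(z/\sqrt\la)$, part (b) follows.

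\paragraph{Localization.}
Let $\Omega=\{x:\|A^{1/2}x\|\le\rho/2\}$ and $I=\E e^{-F(Z)}$. Integrating over $t$ and substituting $z=(\la A)^{1/2}x$ gives
\[
\pi\{x\in\Omega,\ t\ge\phi(x)\}=p_0I_{\mathrm{in}},\qquad I_{\mathrm{in}}=\E\big[e^{-F(Z)}\one\{\|Z\|\le\rho\sqrt\la/2\}\big].
\]
We bound three errors relative to $p_0I$.

First, $|F(z)|\le\|z\|^2/8$, so
\[
I\ge(5/4)^{-d/2},\qquad 0\le I-I_{\mathrm{in}}\le e^{-\rho^2\la/32}\,\E e^{\|Z\|^2/4}=e^{-\rho^2\la/32}2^{d/2}.
\]

Second, by (A2), over $\Omega$ the event differs from the epigraph of $\phi$ only where $t>\phi(x)+r$. For $s,s'\ge0$ we have $\bar\Phi(s+s')\le e^{-ss'}\bar\Phi(s)$. So this region carries at most a fraction $e^{-\la r/2}$ of $p_0I_{\mathrm{in}}$.

Third, by (A3), points of $D$ with $x\notin\Omega$ have squared distance at least $1+\gamma$ from $(0_d,-1)$, for a constant $\gamma>0$. Choose $\theta\in(0,1)$ with $(1-\theta)(1+\gamma)=1+\gamma/2$. By the Chernoff bound, their total probability is at most
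\[
\Pp\big(\chi^2_{d+1}\ge\la(1+\gamma)\big)\le\theta^{-(d+1)/2}e^{-\la/2-\gamma\la/4},
\]
whereas $p_0I\ge\la^{-1/2}e^{-\la/2-Cd}$.

For $d\le c\la$, all three relative errors are $\mathcal O(e^{-c\la})$. This proves (c).

\paragraph{Evaluation.}
Wherever the cutoff in~\eqref{eq:F} is nonzero, $|\phi(x)|\le r/4$. For $|t|\le r/4$, condition (A2) then says that $(x,t)\in D$ exactly when $t\ge\phi(x)$. Bisection finds $\phi(x)$ to within $\zeta/(C\la)$ in $C\log(\la/\zeta)$ tests. Since $q$ is $C$-Lipschitz on this interval, part (d) follows. \qed

\section{Proofs deferred from Section~\ref{sec:upper}}\label{app:upper}
\subsection{Derivative bounds: proof of Lemma~\ref{lem:stable}}
Let $P$ be the coordinate projection onto the last $m-i$ blocks, and set
\[
u(t,z)=-\log\E e^{-F(z+\sqrt t\,PZ)},\qquad0\le t\le1.
\]
Then $F_i$ is the restriction of $u(1,\cdot)$ to $\{Pz=0\}$. Since $F\in C_c^k$, the function $e^{-u}$ is bounded away from zero, and its spatial derivatives up to order $k$ are bounded and continuous on $[0,1]\times\R^d$. Each of them solves the heat equation in the variables $Pz$, so it is smooth in $(t,Pz)$ for $t>0$. Writing $\nabla_P=P\nabla$, we have
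\[
\partial_tu=\tfrac12\tr\nabla_P^2u-\tfrac12\|\nabla_Pu\|^2.
\]
Fix a unit vector $v$ and put $u_j=\partial_v^ju$. For $1\le j\le k$, differentiation gives
\[
\partial_tu_j-\tfrac12\tr\nabla_P^2u_j+\langle\nabla_Pu,\nabla_Pu_j\rangle
=-\frac12\sum_{l=1}^{j-1}\binom jl\langle\nabla_Pu_l,\nabla_Pu_{j-l}\rangle.
\]
Let $M_j(t)=\sup_z\|\nabla^ju(t,z)\|$. Banach's theorem gives $\|\nabla_Pu_l\|\le M_{l+1}$. We apply the maximum principle for bounded solutions with bounded drift, on each affine subspace on which $z-Pz$ is constant. Taking the supremum over $v$ yields
\begin{equation}\label{eq:M}
M_j(t)\le M_j(0)+\frac12\sum_{l=1}^{j-1}\binom jl\int_0^tM_{l+1}(s)M_{j-l+1}(s)\,ds.
\end{equation}

For $j=1$ this says $M_1(t)\le M_1(0)$. For $j=2$ it says $M_2(t)\le\frac1{100}+\int_0^tM_2^2$, so $M_2(t)\le1/(100-t)\le1/99$. For $j\ge3$, the terms $l=1$ and $l=j-1$ contribute $jM_2M_j$ to the integrand. By induction on $j$, every other product is at most
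\[
C\la^{1-(l+1)/2}\la^{1-(j-l+1)/2}=C\la^{1-j/2}.
\]
Gr\"onwall's inequality and~\eqref{eq:Fbounds} give $M_j(t)\le C_1\la^{1-j/2}$ on $[0,1]$. \qed

\subsection{Approximate transport: proof of Lemma~\ref{lem:transport}}
Let $a$ be the minimizer of $V$, and put $B=\nabla^2V(a)$ and $S=B^{-1/2}$. Then $\|B-I\|\le1/99$ and $\|a\|=\|\nabla G(a)\|\le C_1\sqrt\la$.

\paragraph{The case $k\le4$.}
Take $T(z)=a+Sz$. By~\eqref{eq:BE} and Taylor's theorem for $\nabla V$,
\[
\KL\big(\mathrm{Law}(T(Z))\,\|\,\mu\big)\le\E\|\nabla V(a+SZ)-BSZ\|^2\le\frac C\la\E\|Z\|^4\le\frac{Cb^2}\la.
\]
This is at most $Cb^{k/2}\la^{1-k/2}$ because $b\le\la$.

\paragraph{Rescaling for $k\ge5$.}
Put $\epsilon=\sqrt{b/\la}$ and $U(y)=b^{-1}\big(V(a+\sqrt b\,y)-V(a)\big)$. Then $\|\nabla^jU\|\le C\epsilon^{j-2}$ for $2\le j\le k$. Taylor's theorem gives
\begin{equation}\label{eq:U}
U(y)=U^\epsilon(y)+\mathcal O(\epsilon^{k-2}\|y\|^k),\qquad U^t(y):=\tfrac12y^\top By+\sum_{j=1}^{k-3}t^jU_j(y),
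\end{equation}
where $U_j$ is a homogeneous polynomial of degree $j+2$, bounded by $C$ on the unit ball.

We look for $T(z)=a+\sqrt b\,\nabla\psi(z/\sqrt b)$. The pullback of $\mu$ under $T$ has density proportional to $e^{-b\cR(z/\sqrt b)}$ with respect to the standard Gaussian, where
\[
\cR(y)=U(\nabla\psi(y))-b^{-1}\log\det\nabla^2\psi(y)-\tfrac12\|y\|^2.
\]
Our aim is to make $\cR$ nearly constant.

\paragraph{Polynomial corrections.}
Call a polynomial \emph{tame of degree $n$} if its degree is at most $n$ and it is bounded on the unit ball by a constant independent of $b$ and $\la$. Restricting to lines through the origin shows that its homogeneous parts are tame. By Banach's theorem, its $l$th derivative has norm at most $C(1+\|y\|)^{n-l}$.

Let $\psi^t(y)=\frac12y^\top Sy+\sum_{j=1}^{k-3}t^j\psi_j(y)$, and define $\cR^t$ like $\cR$, with $U^t,\psi^t$ in place of $U,\psi$. We choose $\psi_j$ tame of degree $j+2$ by induction. We have $\cR^0=-b^{-1}\log\det S$. Since $BS=S^{-1}$, the coefficient of $t^j$ in $\cR^t$ is
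\begin{equation}\label{eq:coefficient}
\langle S^{-1}y,\nabla\psi_j\rangle-b^{-1}\tr(S^{-1}\nabla^2\psi_j)+Q_j,\qquad1\le j\le k-3,
\end{equation}
where $Q_j$ is determined by $U^t$ and $\psi_1,\dots,\psi_{j-1}$. It is a sum of bounded multilinear forms evaluated at $Sy$ and the $\nabla\psi_l$, and of normalized traces of products of the matrices $S^{-1}\nabla^2\psi_l$. Each power of $t$ raises the degree by at most one, and a normalized trace is bounded by the operator norm. So $Q_j$ is tame of degree $j+2$.

On homogeneous polynomials of positive degree, the operator $\langle S^{-1}y,\nabla\rangle$ has the inverse
\[
Q\mapsto\int_0^\infty Q(e^{-sS^{-1}}y)\,ds,
\]
which increases the supremum on the unit ball by a factor of at most $2$. The trace term in~\eqref{eq:coefficient} preserves tameness and lowers the degree by two. Solving from the top degree downward gives a tame $\psi_j$ for which~\eqref{eq:coefficient} is a constant $\kappa_j=\mathcal O(1)$. Put $\kappa=\cR^0+\sum_j\epsilon^j\kappa_j$.

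To bound the remainder, fix $y$, let $\varrho=1+\|y\|$, and substitute $t=\theta/\varrho$. Both $\nabla\psi^t(y)/\varrho$ and $\nabla^2\psi^t(y)$ are polynomials in $\theta$ with bounded coefficients. By homogeneity, $U^t(\varrho x)=\varrho^2U^\theta(x)$. For a small constant $\omega$ and $0\le\theta\le2\omega$, we have $\nabla^2\psi^t(y)\succeq\frac12I$. Hence the $(k-2)$nd derivative of $\varrho^{-2}\cR^t(y)$ in $\theta$ is bounded on this interval. Taylor's theorem gives
\begin{equation}\label{eq:formal}
|\cR^\epsilon(y)-\kappa|\le C\epsilon^{k-2}(1+\|y\|)^k\qquad\text{whenever }\epsilon(1+\|y\|)\le2\omega.
\end{equation}

\paragraph{Cutting off.}
Assume $\epsilon\le\omega$, as we may since $b\le c\la$, and define
\[
\psi(y)=\tfrac12y^\top Sy+\chi\Big(\frac{\epsilon^2\|y\|^2}{\omega^2}\Big)\sum_{j=1}^{k-3}\epsilon^j\psi_j(y).
\]
On the support of the cutoff, $1+\|y\|\le2\omega/\epsilon$. By the Leibniz rule, the $l$th derivative of the second term has norm at most $C\omega^{3-l}\epsilon^{l-2}$ for $2\le l\le k+1$, with $C$ independent of $\omega$. Its gradient at $0$ is $\mathcal O(\epsilon)$. In particular,
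\[
\|\nabla^2\psi-S\|\le C\omega,\qquad\|\nabla\psi(y)-Sy\|\le C\omega(1+\|y\|).
\]
Also $\|\nabla^2U-B\|\le2/99$, so $|U(Sy)-\frac12\|y\|^2|\le\|y\|^2/98$. It follows that
\[
|\cR(y)-\kappa|\le\|y\|^2/98+C\omega(1+\|y\|^2).
\]
Fix $\omega$ so small that the right side is at most $(1+\|y\|^2)/16$ and $\frac12I\preceq\nabla^2\psi\preceq2I$. Since $\nabla^jT(z)=b^{(1-j)/2}\nabla^{j+1}\psi(z/\sqrt b)$, the map $T$ then satisfies~\eqref{eq:maps} for a constant $C_2$.

With $\upsilon=1+\|y\|^2$, we claim that for all $y$,
\begin{equation}\label{eq:global}
|\cR(y)-\kappa|\le\min\big\{C\epsilon^{k-2}\upsilon^{k/2},\ \upsilon/16\big\}.
\end{equation}
The second bound was just shown. If $\epsilon\|y\|\le\omega/2$, the cutoff equals $1$, and the first bound follows from~\eqref{eq:U} and~\eqref{eq:formal}. If $\epsilon\|y\|>\omega/2$, it follows from the second.

\paragraph{The relative entropy.}
Evaluate $\cR$ and $\upsilon$ at $y=Z/\sqrt b$, and put $\Xi=b|\cR-\kappa|$. Relative entropy is invariant under the bijection $T$, so
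\[
\KL\big(\mathrm{Law}(T(Z))\,\|\,\mu\big)=\E[b(\cR-\kappa)]+\log\E e^{-b(\cR-\kappa)}\le2\log\E e^{\Xi}.
\]
On $\{\upsilon\le5\}$, \eqref{eq:global} gives $\Xi\le Cb\epsilon^{k-2}$. On $\{\upsilon>5\}$, it gives
\[
e^\Xi-1\le\Xi e^\Xi\le Cb\epsilon^{k-2}\upsilon^{k/2}e^{b\upsilon/16}\le Cb\epsilon^{k-2}e^{b\upsilon/8}.
\]
Moreover,
\[
\E\big[e^{b\upsilon/8}\one\{\upsilon>5\}\big]\le e^{-5b/8}\,\E e^{b\upsilon/4}=e^{-3b/8}2^{b/2}\le1.
\]
Hence $\E e^\Xi\le e^{Cb\epsilon^{k-2}}+Cb\epsilon^{k-2}\le e^{2Cb\epsilon^{k-2}}$. Since $b\epsilon^{k-2}=b^{k/2}\la^{1-k/2}$, the lemma follows. \qed

\end{document}
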